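# Sharp lower bounds for the maximal asymptotic variances of monotone M-, R- and L-estimators under asymmetric contamination of the normal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins (2000) compared particular M-, R- and L-estimators of location under asymmetric ε-contamination of the normal distribution. We determine how far their maximal asymptotic variances can be reduced by other choices of scores. We allow all bounded, monotone, skew-symmetric Lipschitz scores for M- and R-estimators, and all symmetric nonnegative weights for L-estimators. For each $\varepsilon<1/2$ the least value over these classes is found exactly, and only a retuned Huber estimator with known scale attains it. As $\varepsilon\to0$, with $\ell=\log(1/\varepsilon)$, the least excess over Huber's symmetric minimax variance is asymptotic to $2\varepsilon^2\ell$ for M-estimators with known scale, to $4\varepsilon^2\ell^2$ for R-estimators, and to $\varepsilon/\ell$ for L-estimators. For M-estimators scaled by the interquartile range or the median absolute deviation it is asymptotic to an explicit multiple of $\varepsilon\sqrt\ell$, whereas a smooth scale estimator restores the order $\varepsilon^2\ell$. We also prove that, at every ε below breakdown, contamination at ∞ maximizes the asymptotic variance of Jaeckel's minimax R-estimator for the normal model. Collins left this question open.

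*Key words and phrases:* Asymmetric contamination, lower bounds, maximal asymptotic variance, M-, R- and L-estimators, preliminary scale.

## 1. Introduction and summary

Under symmetric ε-contamination of the normal distribution, the minimax asymptotic variance is attained by an M-estimator (Huber (1964)), and also by an L-estimator and an R-estimator (Jaeckel (1971)). Collins (2000) showed by computation that asymmetric contamination breaks this tie. The M-estimator does best if the scale is known. It falls behind the L-estimator if the scale is estimated by the interquartile range (IQR) or the median absolute deviation (MAD).

That study uses one estimator from each class, tuned for the symmetric problem. It does not say whether the differences belong to the classes or to the tuning. Nor could it place the R-estimator, whose maximal variance was unknown. This paper gives lower bounds for the whole classes, together with matching upper bounds.

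Section 2 defines the classes, all of which have monotone scores. Section 3 gives the exact minimum over their union. Section 4 finds the maximal variance of Jaeckel's R-estimator. Section 5 compares the classes as $\varepsilon\to0$, and Section 6 draws conclusions. The proofs are in the Appendix. The main findings are:

(1) For every $\varepsilon<1/2$, a single Huber estimator with known scale has strictly smaller maximal asymptotic variance than every other member of the classes (Theorem 1).

(2) The asymptotic variance of Jaeckel's R-estimator is largest when all the contamination is at ∞ (Theorem 2).

(3) For small ε the classes are strictly ordered: M with known scale, R, L, M with IQR, M with MAD. In each class, no choice of scores improves the leading term of the excess variance of the estimator Collins used (Theorem 3).

(4) For small ε, an M-estimator with a smooth preliminary scale beats all the R- and L-estimators considered (Theorem 4).

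*Remark 1.* Two earlier results are used. They state that in the normal model the maximal asymptotic variance is attained by contamination at ∞, for symmetrically trimmed means (Collins (1986)) and for Huber's estimator with any fixed truncation point (Collins (2000), Theorem 1).

The closest work on optimization is Fraiman, Yohai and Zamar (2001), who minimize functions of bias and variance over M-estimators in the full contamination neighborhood. We therefore claim no novelty for the part of Theorem 1 that compares known-scale M-estimators with one another. Li and Zamar (1991) study minimax variance among M-estimators with unknown scale. We know of no earlier bounds beyond Huber's for the classes of R- and L-estimators in this model.

*Remark 2.* Three ideas are borrowed. The pointwise maximization in the proof of Theorem 1 is the one behind Hampel's bounded-influence optimality theorem (Hampel et al. (1986)). Placing a small mass at a discontinuity of the influence function is due to Collins (1991, 2000). Smooth scale estimators were used by Salibian-Barrera and Zamar (2004) to obtain uniform asymptotics.

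## 2. The classes of estimators and their variance functionals

Let $0<\varepsilon<1/2$ and put $p=(1-\varepsilon)\phi$, where $\phi=\Phi'$ is the standard normal density. Let $\mathcal P_\varepsilon$ consist of all $F=(1-\varepsilon)\Phi+\varepsilon G$, where $G$ is a probability on $[-\infty,\infty]$ whose restriction to $\mathbb R$ has a continuous density. The density of $F$ on $\mathbb R$ is denoted by $f$. As in Collins (2000), mass at $\pm\infty$ represents remote contamination. Two members are used repeatedly:
$$F_\infty=(1-\varepsilon)\Phi+\varepsilon\delta_\infty,\qquad F_{\rm sym}=(1-\varepsilon)\Phi+\tfrac{\varepsilon}{2}(\delta_{-\infty}+\delta_\infty).$$

If a functional $T$ has influence function $g$ at $F$, its asymptotic variance is $V(T,F)=\int g^2dF$. We set $V(T,F)=\infty$ if $T$, or its preliminary scale, has no finite value at $F$. Our criterion is
$$\bar V(T)=\sup\{V(T,F):F\in\mathcal P_\varepsilon\}.$$

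Write $\psi_k(x)=\max\{-k,\min(k,x)\}$ and $u(z)=\int_{-z}^zp$. Huber's constant $c$ and the least Fisher information $I$ are given by
$$2\int_c^\infty(x-c)p(x)\,dx=\varepsilon c,\qquad I=u(c).\tag{2.1}$$
The symmetric minimax variance is $1/I$. From (2.1),
$$2p(c)=c(1-I),\qquad \int\psi_c^2p+\varepsilon c^2=I.\tag{2.2}$$
As $\varepsilon\to0$, the normal tail expansion gives, with $\ell=\log(1/\varepsilon)$,
$$c^2\sim2\ell,\qquad 2p(c)\sim c^3\varepsilon,\qquad 1-I\sim c^2\varepsilon.\tag{2.3}$$

The influence functions below are the standard ones (Huber (1981)), rewritten in a common notation.

**The class $\mathcal M$.** A *score* is an odd, bounded, nondecreasing Lipschitz function $\psi\not\equiv0$. The functional $T_\psi(F)$ is the root $t$ of $\int\psi(x-t)dF=0$. Its influence function is $\psi(x-t)/\int\psi'(x-t)dF$.

**The classes $\mathcal M_S$.** Let $S$ be a scale functional with $S(\Phi)=1$. Given a score $\psi$, put $s=S(F)$ and $\tilde\psi(y)=s\psi(y/s)$, and let $t=T(F)=T_{\tilde\psi}(F)$. If $g_S$ is the influence function of $\log S$, then
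$$g(x)=\frac{\tilde\psi(x-t)+\kappa g_S(x)}{D},\qquad D=\int_{\mathbb R}\tilde\psi'(x-t)dF,\qquad \kappa=-\int_{\mathbb R}(x-t)\tilde\psi'(x-t)dF.\tag{2.4}$$

We use three scales. For the IQR, with quartiles $q_-<q_+$,
$$g_S(x)=\frac1{q_+-q_-}\left[\frac{\frac34-1\{x\le q_+\}}{f(q_+)}-\frac{\frac14-1\{x\le q_-\}}{f(q_-)}\right].\tag{2.5}$$
For the MAD, let $m$ be the median of $F$ and $d$ the median of $|X-m|$. Then
$$g_S(x)=\frac{\operatorname{sign}(|x-m|-d)+\{f(m-d)-f(m+d)\}\operatorname{sign}(x-m)/f(m)}{2d\{f(m-d)+f(m+d)\}}.\tag{2.6}$$
(Formula (4.10) of Collins (2000), as printed, lacks a factor 2. Formula (2.6) agrees with (2.5) at symmetric $F$, as it should.)

The third scale, $s=S_\chi(F)$, solves $E\chi(Y)=0$, where $Y=(X-m)/s$ and $\chi(y)=\frac12-e^{-3y^2/2}$. For it,
$$g_S(x)=\frac{\chi((x-m)/s)-E\chi'(Y)\operatorname{sign}(x-m)/\{2sf(m)\}}{E[Y\chi'(Y)]}.\tag{2.7}$$
The resulting classes are denoted by $\mathcal M_{\rm IQR}$, $\mathcal M_{\rm MAD}$ and $\mathcal M_\chi$.

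**The class $\mathcal R$.** Let $K\not\equiv0$ be nondecreasing and Lipschitz on $[0,1]$, with $K(0)=0$. In the usual notation, $K(u)=J((1+u)/2)$. For a center $t$ and $X\sim F$, let $\Sigma=\operatorname{sign}(X-t)$, and let $U$ be the probability of the interval with endpoints $t\pm|X-t|$. If $X=\pm\infty$, draw $U$ uniformly from $(F(\mathbb R),1)$. Then $U$ is uniform on $(0,1)$, and $T(F)$ is the root $t$ of $E[\Sigma K(U)]=0$.

For $u<F(\mathbb R)$, let $f_+$ and $f_-$ be the densities at the upper and lower ends of the interval with center $t$ and probability $u$. Put
$$\rho=\frac{f_--f_+}{f_-+f_+},\qquad H=\frac{4f_+f_-}{f_++f_-}=2f_+(1+\rho)=2f_-(1-\rho).\tag{2.8}$$
Then $\rho(u)=-E[\Sigma\mid U=u]$. For $u>F(\mathbb R)$, define $\rho$ by this identity and set $H=0$. With $B(u)=\int_{[0,u]}\rho\,dK$ and $D=\int H\,dK$,
$$g(X)=\{\Sigma K(U)+B(U)-EB(U)\}/D.\tag{2.9}$$
Jaeckel's estimator $T_{R,\varepsilon}$ has $K=K_c$, where $K_c(u(z))=z$ for $0\le z\le c$ and $K_c=c$ on $[I,1]$.

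**The class $\mathcal L$.** For a probability measure $\nu$ on $[0,1)$, let
$$T(F)=\int\tfrac12\left\{F^{-1}\!\left(\tfrac{1-u}2\right)+F^{-1}\!\left(\tfrac{1+u}2\right)\right\}\nu(du).$$
Define $\rho$ and $H$ by (2.8), using the densities at these two quantiles, and put $K(u)=\int_{[0,u]}d\nu/H$. Write $X=F^{-1}((1+\Sigma U)/2)$, with $U$ uniform and $\Sigma$ an independent fair sign. Then (2.9) holds with $D=1$, so
$$V(T,F)=\int_0^1K^2du+\operatorname{Var}B(U).\tag{2.10}$$
Jaeckel's trimmed mean $T_{L,\varepsilon}$ has $\nu$ uniform on $[0,I]$.

All these classes except $\mathcal M$ are scale equivariant.

## 3. The exact lower bound for each ε

**THEOREM 1.** *Let $0<\varepsilon<1/2$. The equations*
$$\int\psi_k(x-t)p(x)\,dx+\varepsilon k=0,\qquad \int(|x-t|-k)_+\,p(x)\,dx=\varepsilon(k+t)\tag{3.1}$$
*have a unique solution $(k,t)=(c_*,t_*)$ with $c_*>0$. Put*
$$v(\varepsilon)=\big[(1-\varepsilon)\{\Phi(t_*+c_*)-\Phi(t_*-c_*)\}\big]^{-1}.$$
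*Every $T$ in $\mathcal M$, $\mathcal R$, $\mathcal L$, $\mathcal M_{\rm IQR}$, $\mathcal M_{\rm MAD}$ or $\mathcal M_\chi$ satisfies*
$$\bar V(T)\ge V(T,F_\infty)\ge v(\varepsilon).$$
*The only one with $\bar V(T)=v(\varepsilon)$ is $T_{\psi_{c_*}}\in\mathcal M$.*

The proof rests on a property shared by the six classes: at $F_\infty$, the influence function is largest in absolute value at the contaminating point.

For $\varepsilon=0.1,\ 0.2,\ 0.3,\ 0.4$, the values of $v(\varepsilon)$ are approximately $1.53,\ 2.32,\ 4.05,\ 10.8$. The known-scale M-estimator in Table 2 of Collins (2000) has $1.534,\ 2.323,\ 4.073,\ 10.96$. Within these classes, that column can hardly be improved.

## 4. The maximal asymptotic variance of the R-estimator

**THEOREM 2.** *For the normal model and every $0<\varepsilon<1/2$,*
$$\bar V(T_{R,\varepsilon})=V(T_{R,\varepsilon},F_\infty).$$

The right side is finite for ε below the breakdown value, which Collins computed as $0.4465$.

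For Huber's estimator, the numerator and denominator of the variance can be bounded separately. For a rank estimator, contamination near the center changes $\rho$, and hence the function $B$ in the numerator. The proof measures this change by one number $\mu$. It shows that, relative to $F_\infty$, the numerator grows by a factor of at most $(1+\mu/I)^2$, while $D$ grows by a factor of at least $1+\mu/I$.

## 5. Comparisons of the classes for small ε

For a class $\mathcal C$, define its least excess variance by
$$\Delta(\mathcal C)=\inf_{T\in\mathcal C}\bar V(T)-1/I.$$
The infimum is taken for each ε separately, so the scores may depend on ε in any way. Let $q=\Phi^{-1}(3/4)$.

**THEOREM 3.** *As $\varepsilon\to0$, $\Delta(\mathcal C)$ is asymptotic to the entry in Table 1. The excess $\bar V(T)-1/I$ of the estimator in the last column is asymptotic to the same entry.*

Table 1. Least excess variance of each class.

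| Class | $\Delta(\mathcal C)\sim$ | In terms of $\ell$ | Asymptotically attained by |
|---|---|---|---|
| $\mathcal M$ | $c^2\varepsilon^2$ | $2\varepsilon^2\ell$ | $\psi_c$ |
| $\mathcal R$ | $c^4\varepsilon^2$ | $4\varepsilon^2\ell^2$ | $T_{R,\varepsilon}$ |
| $\mathcal L$ | $2\varepsilon/c^2$ | $\varepsilon/\ell$ | $T_{L,\varepsilon}$ |
| $\mathcal M_{\rm IQR}$ | $c\varepsilon/q$ | $\varepsilon\sqrt{2\ell}/q$ | $\psi_c$ with IQR |
| $\mathcal M_{\rm MAD}$ | $2c\varepsilon/q$ | $2\varepsilon\sqrt{2\ell}/q$ | $\psi_c$ with MAD |

Among the first four rows, each entry is negligible compared with the next.

The last two rows arise as follows. At $\Phi$ the function $g_S$ is even, and so uncorrelated with $\psi$. An arbitrarily small mass at one quantile destroys this symmetry. A smooth scale is not vulnerable in this way.

**THEOREM 4.** *Let $T\in\mathcal M_\chi$ have score $\psi_c$. Then $\bar V(T)-1/I=O(\varepsilon^2\ell)$ as $\varepsilon\to0$. Hence, for all sufficiently small ε, $T$ has smaller maximal asymptotic variance than every member of $\mathcal R$, $\mathcal L$, $\mathcal M_{\rm IQR}$ and $\mathcal M_{\rm MAD}$.*

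By Theorems 1 and 3, this order cannot be lowered within $\mathcal M_\chi$.

## 6. Conclusions

1. The advantage of known-scale M-estimation over R- and L-estimation holds for the whole classes, at every $\varepsilon<1/2$.

2. Column (4) of Table 2 of Collins (2000) consists of true suprema. Taking his numerical values as given, the R-estimator therefore has the smallest maximal asymptotic variance of his five scale-equivariant estimators at each tabulated ε from 0.02 to 0.40.

3. For small ε, no nonnegative symmetric weights bring an L-estimator level with $T_{R,\varepsilon}$. No monotone Lipschitz score brings an M-estimator scaled by the IQR or MAD level with $T_{L,\varepsilon}$.

4. The advantage of the trimmed mean does not extend to all scale-equivariant M-estimators. For small ε, changing the scale estimator reverses it.

These bounds concern variance only, and only the classes of Section 2. Huber's Proposal 2 is not treated. Theorems 3 and 4 do not give a numerical threshold for ε.

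## Appendix

**PROOF OF THEOREM 1.** *Existence.* The first equation of (3.1) defines a continuous function $t=t(k)>0$. Since $\int|x-t|\phi\ge\max(t,\sqrt{2/\pi})$, the left side of the second equation minus its right side is at least $(1-2\varepsilon)\sqrt{2/\pi}-k$. This is positive for small $k$.

For large $k$, we have $\int\psi_k(x-k)p+\varepsilon k=-(1-2\varepsilon)k+O(1)<0$, so $t(k)<k$. The left side of the second equation is then bounded, while the right side tends to ∞. Hence a solution exists. Fix one, $(c_*,t_*)$.

*An inequality.* Suppose that $g$ satisfies
$$\int gp+\varepsilon g(\infty)=0,\qquad\int xg(x)p(x)\,dx=1,\qquad|g|\le g(\infty).\tag{A.1}$$
Put $V=\int g^2dF_\infty$, $h=g/V$ and $\gamma=h(\infty)$. Then
$$\frac1V=\int(2xh-h^2)p-\varepsilon\gamma^2=\int\{2(x-t_*)h-h^2\}p-\varepsilon(2t_*\gamma+\gamma^2).$$
Subject to $|h|\le\gamma$, the last integrand is uniquely maximized by $h=\psi_\gamma(x-t_*)$. Call the resulting value of the right side $\Psi(\gamma)$. Its derivative,
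$$\Psi'(\gamma)=2\int(|x-t_*|-\gamma)_+p-2\varepsilon(t_*+\gamma),$$
is strictly decreasing and vanishes at $c_*$. Thus $1/V\le\Psi(c_*)$, with equality only if $\gamma=c_*$ and $h=h_*:=\psi_{c_*}(\cdot-t_*)$ almost everywhere.

By (3.1) and integration by parts,
$$\int h_*^2p+\varepsilon c_*^2=\int xh_*p=\int h_*'p=1/v(\varepsilon).$$
Hence $\Psi(c_*)=1/v(\varepsilon)$ and $V(T_{\psi_{c_*}},F_\infty)=v(\varepsilon)$. By Remark 1, $\bar V(T_{\psi_{c_*}})=v(\varepsilon)$. Every solution of (3.1) yields a minimizer of $V$ under (A.1), so the equality case shows that the solution is unique.

*Verification of (A.1).* Assume $V(T,F_\infty)<\infty$. The first condition says that $g$ is centered. The second is equivalent to $\int p\,dg=1$. This follows from (2.8) and (2.9) for $\mathcal R$ and $\mathcal L$, and from (2.4) and $\int p\,dg_S=0$ for the scaled M-estimators. For $\mathcal M$, all three conditions are immediate, and equality forces $\psi$ to be proportional to $\psi_{c_*}$. It remains to check the third condition, and to exclude equality, in the other classes.

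For $\mathcal R$ and $\mathcal L$, the function $g$ is nondecreasing, because $|\rho|\le1$. For $\mathcal R$, we have $t>0$, so $\rho>0$ on $(0,1-\varepsilon)$, while $\rho=-1$ on $(1-\varepsilon,1)$. Thus $B$ is nonconstant and largest at $1-\varepsilon$, and
$$g(\infty)+g(-\infty)=2\{B(1-\varepsilon)-EB(U)\}/D>0.$$
For $\mathcal L$, the measure $\nu$ is carried by $[0,1-2\varepsilon)$, and $\rho>0$ on $(0,1-2\varepsilon)$. So $g(\infty)+g(-\infty)=2\{B(1)-EB(U)\}\ge0$. This sum vanishes only for the median, whose $g$ is a step function. In both classes (A.1) holds and $g$ is not proportional to $h_*$.

For $\mathcal M_S$, we have $t>0$ and
$$\kappa=\int_0^\infty y\tilde\psi'(y)\{p(y-t)-p(y+t)\}\,dy>0.$$
It suffices to show that $|g_S|\le g_S(\infty)$.

- In (2.5), $\alpha=1/p(q_+)$ exceeds $\beta=1/p(q_-)$. The three successive values of $g_S$ are a common positive multiple of $3\beta-\alpha$, $-\alpha-\beta$ and $3\alpha-\beta$. The last is largest in absolute value.
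- In (2.6) and (2.7), the coefficient of $\operatorname{sign}(x-m)$ is positive because $m>0$. Each of the two summands is then positive and of maximal absolute value at $+\infty$.

In all three cases $g$ has a jump, which excludes equality. □

The next lemma describes intervals that contain no contamination. For $z,\tau\ge0$, define $y=y_\tau(z)$ by $\int_{\tau-y}^{\tau+y}p=u(z)$, and put
$$a_\tau=p(y+\tau),\quad b_\tau=p(y-\tau),\quad \rho_\tau=\frac{b_\tau-a_\tau}{b_\tau+a_\tau}=\tanh(\tau y),\quad H_\tau=\frac{4a_\tau b_\tau}{a_\tau+b_\tau},\quad e_\tau=\int_{y-\tau}^{y+\tau}p.$$
Thus $e_\tau$ is the $p$-mass to the left of $[\tau-y,\tau+y]$ minus the $p$-mass to its right. A dot denotes $\partial/\partial\tau$.

**LEMMA 1.** *We have*
$$\dot y_\tau=\rho_\tau,\qquad\dot e_\tau=H_\tau,\qquad\dot H_\tau/H_\tau=-2y_\tau\rho_\tau-\tau(1+\rho_\tau^2),\tag{A.2}$$
$$z\le y_\tau\le\min(z+\tau,\,ze^{\tau^2/2}),\qquad H_\tau\le2p(z)e^{-\tau^2/2},\qquad a_\tau\ge p(z)(e^{-\tau^2/2}-\tau z).\tag{A.3}$$

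PROOF. Drop the subscripts. Differentiating the definition of $y$ gives $\dot y=\rho$. Since $a(1+\rho)=b(1-\rho)=H/2$, it follows that
$$\dot e=H,\qquad \dot a=-(y+\tau)H/2,\qquad \dot b=(y-\tau)H/2.$$
These give the formula for $\dot H$ and the bound on $H$. The bounds on $y$ follow from $0\le\rho\le\min(1,\tau y)$.

Next, $\dot a+\dot b=-\tau H\ge-\tau(a+b)$, so $a+b\ge2p(z)e^{-\tau^2/2}$. The product $yH$ is nonincreasing in τ, because $\rho\le\tau y$ and $\dot H\le-\tau H$. Hence $\dot b-\dot a=yH\le2zp(z)$, and $b-a\le2\tau zp(z)$. Subtracting gives the bound on $a$. □

**PROOF OF THEOREM 2.** We may assume that $t_\infty=T_{R,\varepsilon}(F_\infty)$ is finite. A subscript ∞ will refer to $F_\infty$. Take $F\in\mathcal P_\varepsilon$. By reflection, assume $t=T_{R,\varepsilon}(F)\ge0$.

For $0\le z\le c$, let $[t-y,t+y]$ have $F$-probability $u(z)$, and regard $y$, $f_\pm$, $\rho$ and $H$ as functions of $z$. Since $f\ge p$, we have $y\le y_t(z)$. Write $V(T_{R,\varepsilon},F)=N/D^2$, where $D=\int_0^cH\,dz$. Put $D_\tau=\int_0^cH_\tau dz$, so that $D_\infty=D_{t_\infty}$.

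*Step 1: contamination on the left lowers the center.* Let $\varepsilon_-=\varepsilon G([-\infty,t))$. The integral $\int_{y-t}^{y+t}p$ is nonincreasing in $y\ge0$, so
$$E[\Sigma;\,U>u(z)]\le\varepsilon-\varepsilon_--e_t(z).$$
By the estimating equation, the left side integrates to zero over $[0,c]$. At $F_\infty$ there is equality, with $\varepsilon_-=0$. Using $\dot e_\tau=H_\tau$, we obtain
$$\int_0^{t_\infty}D_\tau\,d\tau=c\varepsilon,\qquad\int_t^{t_\infty}D_\tau\,d\tau\ge c\varepsilon_-.\tag{A.4}$$
In particular $t\le t_\infty$. Since $\dot D_\tau\le-\tau D_\tau$,
$$D_t\ge D_\infty+tc\varepsilon_-.\tag{A.5}$$

*Step 2: the denominator.* Define
$$r=(|\rho|-\rho_\infty)_+,\qquad\mu=\int_0^c2p(z)r(z)\,dz,\qquad\lambda_\pm=\frac{f_\pm-p(t\pm y)}{f_++f_-}.$$
We have
$$\rho=(1-\lambda_+-\lambda_-)\tanh(ty)+\lambda_--\lambda_+,\qquad 0\le\tanh(ty)\le\rho_t\le\rho_\infty.$$
So $r\le\lambda_-$ where $\rho\ge0$, and $r\le\lambda_+$ where $\rho<0$. Because $2p(z)dz=(f_++f_-)dy$, it follows that $\int_0^c2p\lambda_-dz\le\varepsilon_-$ and $\mu\le\varepsilon$.

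We claim that
$$H\ge H_t+2p(z)\{e^{-t^2/2}r-tc\lambda_-\}.\tag{A.6}$$
There are three cases.

- Suppose $r=0$. The function $1/p(y+t)+1/p(y-t)$ increases in $y\ge0$ and bounds $4/H$ from above. Hence $H\ge H_t$.
- Suppose $r>0$ and $\rho>0$. Then $H=2f_+(1+\rho)\ge2a_t(1+\rho_t+r)=H_t+2a_tr$. Apply the last bound of (A.3), with $zr\le c\lambda_-$.
- Suppose $r>0$ and $\rho<0$. By (A.3), $-t\le y-t\le z$, so $f_-\ge p(z)e^{-t^2/2}$. Hence $H=2f_-(1+|\rho|)\ge2p(z)e^{-t^2/2}(1+r)$. Apply the bound on $H_t$ in (A.3).

Integrate (A.6), and use (A.5) and $D_\infty\le Ie^{-t^2/2}$. This gives
$$D\ge D_\infty+e^{-t^2/2}\mu\ge D_\infty(1+\mu/I).\tag{A.7}$$

*Step 3: the numerator.* By (2.2) and (2.9),
$$N=I-2\int_0^1K_c\rho B\,du+\operatorname{Var}B(U).$$
The estimating equation is $\int_0^1K_c\rho\,du=0$. By Fubini's theorem, the middle term therefore equals $2\int_0^c\rho(w)\int_0^w2zp(z)\rho(z)\,dz\,dw$. Hence
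$$N=I+\int_0^c\!\!\int_0^ck(z,w)\rho(z)\rho(w)\,dz\,dw,\tag{A.8}$$
where $k$ is symmetric and
$$k(z,w)=2zp(z)+u(z)\{1-u(w)\}\qquad(z\le w).$$
In particular $k\ge0$ and $N_\infty\ge I$.

Let $0<z\le c$ and $u=u(z)$. By (2.2), $1-u=2\int_z^cp+2p(c)/c\le2p(z)/z$. Also $(1-z^2)u\le2zp(z)$, because $u\le2zp(0)$ and $1-z^2\le e^{-z^2/2}$. Therefore
$$u(1-u)=z^2u(1-u)+(1-z^2)u(1-u)\le2zp(z)u+2zp(z)(1-u)=2zp(z).$$
It follows that, for all $z,w\in[0,c]$,
$$k(z,w)\le4(z\wedge w)\,p(z\wedge w)\le4zp(z)p(w)/p(c).$$
Since $|\rho|\le\rho_\infty+r$, (A.8) gives
$$N-N_\infty\le\iint k(z,w)\{2\rho_\infty(z)+r(z)\}r(w)\,dz\,dw\le\mu\,\frac{2P+Q}{p(c)},\tag{A.9}$$
where $P=\int_0^c2zp\rho_\infty dz$ and $Q=\int_0^c2zpr\,dz$.

*Step 4: comparison.* Three bounds are available:
$$P\le c\varepsilon,\qquad Q\le c\mu,\qquad P+Q\le2\{p(0)-p(c)\}.$$
The first follows from the estimating equation at $F_\infty$, where $K_c\rho$ is nonnegative on $(0,1-\varepsilon)$ and equals $-c$ above. The second uses $z\le c$, and the third uses $\rho_\infty+r\le1$.

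Let $M(c)=\Phi(-c)/\phi(c)$ be Mills' ratio. By (2.1),
$$\omega:=\frac{c\varepsilon}{2p(c)}=1-cM(c).$$
Recall that $M(c)$ decreases and $cM(c)$ increases, with $M(1)>0.655$ and $M(1.1)>0.622$. We show that
$$(2P+Q)/p(c)\le2+\mu.\tag{A.10}$$

- If $c\le1$, then $e^{c^2/2}-1\le(e^{1/2}-1)c^2\le0.649c\le cM(c)$. The first and third bounds show that the left side of (A.10) is at most $2(\omega+e^{c^2/2}-1)\le2$.
- If $c\ge1.1$, then $\omega<1/3$. The first and second bounds show that the left side is at most $4\omega+2\omega\mu/\varepsilon\le6\omega<2$.
- If $1<c<1.1$, then $\omega<0.345$, and (2.1) gives $\varepsilon>0.1$. So $4\omega+2\omega\mu/\varepsilon\le1.38+0.69\mu/\varepsilon\le2+0.07\mu/\varepsilon\le2+\mu$.

By (A.9), (A.10), $I\le1$ and $N_\infty\ge I$,
$$N\le N_\infty+2\mu+\mu^2\le N_\infty(1+\mu/I)^2.$$
Together with (A.7), this gives $N/D^2\le N_\infty/D_\infty^2$. □

Theorem 3 needs two more lemmas. The first is a quantitative form of Huber's minimax inequality.

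**LEMMA 2.** *Let $\psi$ be odd, bounded and nondecreasing, with $\int x\psi p=I$. Put $\gamma=\psi(\infty)$ and $N_0=\int\psi^2p+\varepsilon\gamma^2$. Then*
$$N_0-I\ge\int(\psi-\psi_c)^2p+\varepsilon(\gamma-c)^2.\tag{A.11}$$
*Consequently, if $N_0-I=O(c\varepsilon)$ as $\varepsilon\to0$, then*
$$\int\{\psi(x)-x\}^2\phi(x)\,dx\to0,\qquad\psi(\infty)\sim c.\tag{A.12}$$

PROOF. By (2.1), $\int\psi\psi_cp=I-2\int_c^\infty(x-c)\psi p\ge I-\varepsilon c\gamma$. Expand the right side of (A.11) and use (2.2). Under the further hypothesis, the integral in (A.11) tends to zero and $(\gamma-c)^2=O(c)$. □

**LEMMA 3.** *Let $\psi$ be scores, depending on ε, that satisfy (A.12). Put*
$$\lambda(t)=-\int\psi(y)p(y+t)\,dy,\qquad\kappa_0(t)=-\int y\psi'(y)p(y+t)\,dy.$$
*Then $\lambda(t)/t$, $\lambda'(t)$ and $\kappa_0(t)/t$ tend to 1 uniformly in $0<|t|\le1$. Moreover $T_\psi(F_\infty)\sim c\varepsilon$, and*
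$$V(T_\psi,F_\infty)-V(T_\psi,F_{\rm sym})\ge(1+o(1))c^2\varepsilon^2,\tag{A.13}$$
*with asymptotic equality if $|\psi(y)|\le|y|$ for all $y$.*

PROOF. Integration by parts gives $\kappa_0(t)=\int\psi(y)\{1-y(y+t)\}p(y+t)dy$. Thus $\lambda$, $\kappa_0$ and each of their derivatives are inner products in $L^2(\Phi)$ of $\psi$ with functions whose norms are bounded for $|t|\le1$. By (A.12), $\lambda(t)$ and $\kappa_0(t)$ converge to $t$ uniformly on $[-1,1]$, together with each derivative. Both functions are odd. This proves the first assertion, and also $\lambda'(t)=\lambda'(0)+o(t^2)$.

Now $t=T_\psi(F_\infty)$ solves $\lambda(t)=\varepsilon\psi(\infty)$, so $t\sim c\varepsilon$. The two variances in (A.13) are $N(t)/\lambda'(t)^2$ and $N(0)/\lambda'(0)^2$, where
$$N(t)=e^{-t^2/2}\int\psi^2(y)\cosh(ty)p(y)\,dy+\varepsilon\psi^2(\infty).$$
We have $N(0)\to1$ and
$$N(t)-N(0)\ge\frac{t^2}2\left\{\Big(1-\frac{t^2}2\Big)\int y^2\psi^2p-\int\psi^2p\right\}.$$
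By Fatou's lemma, the expression in braces has lower limit at least $3-1=2$. This proves (A.13). If $|\psi(y)|\le|y|$, dominated convergence gives $N(t)-N(0)\sim t^2$. □

**PROOF OF THEOREM 3.** For each lower bound it suffices to consider estimators, depending on ε, whose excess is at most twice the entry in Table 1. Multiplying $\psi$, or the function $K$ of an R-estimator, by a positive constant does not change the estimator.

*(a) The class $\mathcal M$.* Normalize $\psi$ as in Lemma 2. Then $V(T_\psi,F_{\rm sym})=N_0/I^2\ge1/I$, and the assumed bound on the excess gives (A.12). The lower bound follows from (A.13). The upper bound for $\psi_c$ follows from the equality case of (A.13) and Remark 1.

*(b) The class $\mathcal R$: upper bound.* For $\tau\le1$, Lemma 1 gives $-\dot H_\tau/H_\tau\le2\tau(3z^2+1)$. Hence $H_\tau\ge2p(z)\{1-\tau^2(3z^2+1)\}$ and $I-4\tau^2\le D_\tau\le I$. By (A.4), $t_\infty\sim c\varepsilon$, and so $D_\infty\ge I-O(c^2\varepsilon^2)$.

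Also $\rho_\infty(z)\le t_\infty e^{t_\infty^2/2}z$, and
$$\iint k(z,w)zw\,dz\,dw=2\int_0^cw\int_0^w2z^2p\,dz\,dw+\operatorname{Var}\{K_c^2(U)/2\}\le c^2+\tfrac14(3+\varepsilon c^4).$$
By (A.8), $N_\infty\le I+(1+o(1))c^4\varepsilon^2$. Theorem 2 completes the upper bound.

*(c) The class $\mathcal R$: lower bound.* Let $\psi$ be odd with $\psi(z)=K(u(z))$ for $z\ge0$, and normalize it as in Lemma 2. Then $\gamma=K(1-\varepsilon)$ and $\int_0^\infty2p\,d\psi=I$. Put $\xi=\int_{1-\varepsilon}^1(K-\gamma)du$. At $F_{\rm sym}$ we have $\rho=0$, so
$$I^2V(T,F_{\rm sym})=\int_0^1K^2du\ge N_0+2\gamma\xi.$$
By Lemma 2, $N_0-I=O(c^4\varepsilon^2)$, $\gamma\sim c$ and $\xi=O(c^3\varepsilon^2)$. By (A.11) and (2.3),
$$\int_{-c}^c\{\psi(z)-z\}^2dz\le(N_0-I)/p(c)=O(c\varepsilon).$$
Since $\psi$ is monotone, this implies
$$\sup_{0\le z\le c-1}|\psi(z)-z|\to0.\tag{A.14}$$

Now work at $F_\infty$, with $t=T(F_\infty)>0$. By Lemma 1, $H_t\le2p$ and $e_t\le2tp$. Thus $D\le I$, and
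$$0=\int_0^1E[\Sigma;\,U>u]\,dK(u)\ge\int_0^\infty(\varepsilon-e_t)\,d\psi\ge\varepsilon\gamma-tI.$$
So $t\ge\varepsilon\gamma$, and uniformly for $0<z\le c$,
$$\rho_t(z)\ge\tanh(\varepsilon\gamma z)=(1+o(1))c\varepsilon z.\tag{A.15}$$

Put $W(u)=\int_u^{1-\varepsilon}\rho\,dK\ge0$ for $u\le1-\varepsilon$, and $W=0$ above. Up to an additive constant, $\Sigma K(U)+B(U)$ equals $\Sigma\min\{K(U),\gamma\}-W(U)$. The first of these two terms has mean $-\xi$ and second moment $N_0$. Therefore the numerator of the variance is
$$N=N_0+2\int_0^1K\rho W\,du+\operatorname{Var}W-2\xi EW-\xi^2.$$
Since $W=0$ with probability at least ε, we have $\operatorname{Var}W\ge\varepsilon(EW)^2$. The last three terms thus sum to at least $-\xi^2(1+1/\varepsilon)$, which is $o(c^4\varepsilon^2)$.

Fix $Z>0$. By (A.14), (A.15) and integration by parts, uniformly for $z\le Z$,
$$W(u(z))\ge(1+o(1))c\varepsilon\int_z^{c-1}w\,d\psi(w)=(\tfrac12+o(1))c^3\varepsilon.$$
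As $K\rho W\ge0$ everywhere,
$$2\int_0^1K\rho W\,du\ge(1+o(1))c^4\varepsilon^2\int_{-Z}^Zz^2\phi(z)\,dz.$$
Use $N_0\ge I$ and $D\le I$, and let $Z\to\infty$ after $\varepsilon\to0$. This proves the lower bound.

*(d) The class $\mathcal L$: upper bound.* At $F_\infty$, the two quantiles of index $u=u(z)<1-2\varepsilon$ are $\tau\pm y_\tau(z)$, where $\tau=\tau(z)$ solves $e_\tau(z)=\varepsilon$. So $\rho=\rho_{\tau(z)}$ and $H=H_{\tau(z)}\le2p(z)$.

Put $\sigma(z)=\varepsilon/\{2p(z)\}$, which is $O(c^{-3})$ on $[0,c]$. Uniformly for $0<z\le c$ and $0<\tau\le2\sigma(z)$, Lemma 1 gives
$$y_\tau\sim z,\qquad\rho_\tau\sim\tau z,\qquad\log\{2p(z)/H_\tau\}\sim\tau^2(z^2+\tfrac12),\qquad e_\tau\sim2\tau p(z).$$
Hence $\tau(z)\sim\sigma(z)$, and uniformly on $(0,c]$,
$$\beta(z):=\frac{2p(z)}H-1\sim\sigma^2(z)(z^2+\tfrac12),\qquad\rho\sim z\sigma(z).\tag{A.16}$$

Let $\Gamma_c(u)=\int_u^1K_c$. By (2.2), $\Gamma_c(u(z))=2p(z)$ for $z\le c$. For $z>c$, we have $\Gamma_c(u(z))=2p(c)-2c\int_c^zp\ge2p(z)$.

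For $T_{L,\varepsilon}$ we have $IK=K_c+K_1$, where $K_1(u(z))=\int_0^z\beta$ for $z\le c$, and $K_1$ is constant on $[I,1]$. By (A.16) and (2.3),
$$\int_0^1K_cK_1\,du=\int_0^c2p\beta\,dz\sim\varepsilon^2\int_0^c\frac{z^2+\frac12}{2p(z)}\,dz\sim\frac{\varepsilon^2c}{2p(c)}\sim\frac{\varepsilon}{c^2}.$$
Since $\int_0^z(1+w)e^{w^2/2}dw=O(e^{z^2/2})$, both $K_1(u(z))$ and $B(u(z))$ are $O(\sigma(z))$ for $z\le c$. Their second moments are therefore at most a constant times
$$\int_0^c2p\sigma^2dz+(1-I)\sigma^2(c)=O(\varepsilon/c^4).$$
By (2.10), $I^2V(T_{L,\varepsilon},F_\infty)=I+(2+o(1))\varepsilon/c^2$. By Remark 1, this variance is the supremum.

*(e) The class $\mathcal L$: lower bound.* We may assume that $\nu$ is carried by $[0,1-2\varepsilon)$. Let $\Gamma$ be Lipschitz on $[0,1]$, with $\Gamma(1)=0$ and $\Gamma\ge H$ on $[0,1-2\varepsilon)$. Then
$$1=\int H\,dK\le\int\Gamma\,dK=-\int_0^1\Gamma'K\,du.$$
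By the Cauchy–Schwarz inequality and (2.10), for every $\nu$,
$$V(T,F_\infty)\ge1\Big/\int_0^1(\Gamma')^2du.\tag{A.17}$$

Fix a smooth function $\eta$ with compact support in $(1,\infty)$ and $0\le\eta(w)<1/w$ there. Put
$$\zeta(u)=(\varepsilon/c)\,\eta(w),\qquad w=(1-u)/(1-I).$$
On the support of $\zeta$ we have $u=u(z)$ with $z<c$, and $2\int_z^\infty p=1-\varepsilon-u\sim wc^2\varepsilon$. So $z\sim c$ and $2p(z)\sim wc^3\varepsilon$, uniformly there. By (A.16), $2p(z)-H\sim\varepsilon/(wc)$. Hence $\Gamma=\Gamma_c-\zeta$ is admissible in (A.17) for small ε.

Since $dK_c=du/\{2p(z)\}$ on $[0,I]$,
$$\int_0^1(\Gamma')^2du=I-2\int\zeta\,dK_c+\int_0^1(\zeta')^2du=I-\frac{2\varepsilon}{c^2}\left\{\int_1^\infty\frac{\eta(w)}w\,dw+o(1)\right\}+O(\varepsilon/c^4).$$
The integral in braces can be made arbitrarily close to $\int_1^\infty w^{-2}dw=1$. This proves the lower bound.

*(f) The IQR and MAD: upper bounds.* Take $\psi=\psi_c$, and let $F\in\mathcal P_\varepsilon$ depend on ε arbitrarily. Then $m$, $q_+-q$, $q_-+q$, $d-q$ and $s-1$ are all $O(\varepsilon)$, and $\tilde\psi=\psi_{cs}$. Since $f\ge p$, the function $g_S$ is uniformly bounded. By (2.4),
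$$V(T,F)=V(T_{\psi_{cs}},F)+\frac{2\kappa C+\kappa^2Eg_S^2}{D^2},\qquad C=E[\psi_{cs}(X-t)g_S(X)].\tag{A.18}$$

The function
$$k\mapsto V(T_{\psi_k},F_{\rm sym})=\Big(\int\psi_k^2p+\varepsilon k^2\Big)\Big/u(k)^2$$
has its minimum $1/I$ at $k=c$. Its second derivative is bounded on $|k-c|\le1$, uniformly for small ε. Since $cs-c=O(c\varepsilon)$, Remark 1 and Lemma 3 give
$$V(T_{\psi_{cs}},F)\le V(T_{\psi_{cs}},F_\infty)=1/I+O(c^2\varepsilon^2).\tag{A.19}$$

Apply the notation of Lemma 3 to $\psi_{cs}$. The estimating equation reads $\lambda(t)=\varepsilon\int\psi_{cs}(x-t)dG$. So $t=O(c\varepsilon)$ and $D\to1$. Moreover
$$\kappa=\kappa_0(t)-\lambda(t)+\varepsilon\int_{|x-t|\ge cs}\psi_{cs}(x-t)\,dG,\qquad\text{so}\qquad|\kappa|\le(1+o(1))c\varepsilon.\tag{A.20}$$

Finally, $C=\int xg_S\phi+o(1)$. For the IQR and the MAD respectively, this integral equals
$$\frac{\phi(q_+)/f(q_+)-\phi(q_-)/f(q_-)}{q_+-q_-}\qquad\text{and}\qquad\frac{f(m-d)-f(m+d)}{f(m-d)+f(m+d)}\cdot\frac{\phi(m)}{d\,f(m)}+O(\varepsilon).$$
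As $0<\phi/f\le1/(1-\varepsilon)$, their absolute values are at most $1/(2q)+o(1)$ and $1/q+o(1)$. Substitution in (A.18) gives the upper bounds.

*(g) The IQR and MAD: lower bounds.* At $F_{\rm sym}$ we have $\kappa=0$. By Lemma 2, after normalization, the rescaled score $\psi^0$ used at $F_{\rm sym}$ satisfies (A.12). The rescaled score used at $F_\infty$ is $\tilde\psi(y)=a\psi^0(y/a)$, where $a=S(F_\infty)/S(F_{\rm sym})=1+O(\varepsilon)$. We have
$$\int\{\tilde\psi(y)-y\}^2\phi(y)\,dy=a^3\int\{\psi^0(y)-y\}^2\phi(ay)\,dy.$$
Here $\phi(ay)\sim\phi(y)$ uniformly on $|y|\le c^2$, and the rest of the integral is negligible because $|\psi^0|=O(c)$. So $\tilde\psi$ also satisfies (A.12). By Lemma 3, at $F_\infty$ we have $t\sim c\varepsilon$, $\kappa\sim c\varepsilon$ and $D\to1$.

For fixed ε, move mass δ from ∞ into a symmetric triangular density with half-width $\delta^2$ and center $x_\delta$, chosen as follows.

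- For the IQR, let $(1-\varepsilon)\Phi(x_\delta)+\delta/2=1/4$.
- For the MAD, let $(1-\varepsilon)\Phi(m_\delta)+\delta=1/2$ and $\int_{x_\delta}^{2m_\delta-x_\delta}p+\delta/2=1/2$.

For small δ, $x_\delta$ is then the point $q_-$, respectively $m-d$, of the new distribution. As $\delta\to0$, the density at that point tends to ∞. The quantities $t$, $s$, $D$ and $\kappa$ tend to their values at $F_\infty$, since $\psi$ is Lipschitz. Off a finite set, (2.5) and (2.6) converge boundedly to
$$g^\circ(x)=\frac{\frac34-1\{x\le q_+\}}{(q_+-q_-)p(q_+)}\qquad\text{and}\qquad g^\circ(x)=\frac{\operatorname{sign}(x-m)}{2d\,p(m)}.$$
Consequently, with all quantities evaluated at $F_\infty$,
$$\bar V(T)\ge V(T_{\tilde\psi},F_\infty)+2\kappa E[\tilde\psi(X-t)g^\circ(X)]/D^2.$$
By (A.13) and Lemma 2, the first term is at least $1/I$ for small ε. By (A.12), the expectation tends to $1/(2q)$ for the IQR and to $1/q$ for the MAD. This proves the last two lower bounds. □

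**PROOF OF THEOREM 4.** Uniformly over $\mathcal P_\varepsilon$, we have $m=O(\varepsilon)$ and $s=1+O(\varepsilon)$. The latter holds because χ is bounded and Lipschitz, and $\int\chi(x/s)\phi(x)dx$ is decreasing in $s$, with a simple zero at $s=1$. Hence $E\chi'(Y)=O(\varepsilon)$. By (2.7) and $f(m)\ge p(m)$, uniformly in $x$ and $F$,
$$g_S(x)=\frac{\chi(x)}{\int y\chi'(y)\phi(y)\,dy}+O(\varepsilon).$$

The derivation of (A.18)–(A.20) used only $s=1+O(\varepsilon)$, so it applies here, and again $t=O(c\varepsilon)$ and $D\to1$. Now $\psi_{cs}(x-t)=\psi_{cs}(x)+O(c\varepsilon)$, and $\int\psi_{cs}\chi\phi=0$ by parity. The contamination contributes $O(c\varepsilon)$ to $C$. Thus $C=O(c\varepsilon)$, and (A.18) gives $V(T,F)\le1/I+O(c^2\varepsilon^2)$ uniformly in $F$. Also $V(T,F_{\rm sym})\ge1/I$ by Lemma 2. The comparison with the other classes follows from Theorem 3. □
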